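\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\n}{\bm{n}}
\newcommand{\h}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
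\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Can Adaptive Zeroth-Order Optimization Find Global Minima?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive zeroth-order (ZO) methods divide a gradient estimate by the standard deviation of $\ell$ sampled function values. Existing theory takes $\ell$ large, treats this standard deviation as the gradient norm, and obtains stationary points. We show that for a fixed batch size $\ell\ge3$ the same algorithm is a global optimizer, because its step length has the tail of Student's $t$-distribution. For a confining objective and a small smoothing parameter, the best of $T$ iterates reaches a nondegenerate global minimum with error $\cO(T^{-2/(\ell-1)-2/d})$, and we prove a matching lower bound for constant step sizes. With three directions this is faster than $1/T$ in every dimension, and $o(\varepsilon^{-2})$ queries suffice for every confining real-analytic objective. We also identify the long-run limit of the algorithm. It is a Markov chain on the local minima whose rates depend on the shapes of the basins and not on their depths.
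\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function using only its values. They are used for policy search \citep{mania} and for fine-tuning language models without backpropagation \citep{malladi,dang}. Given independent directions $\bu_1,\dots,\bu_\ell\sim\cN(\bm0,\bI_d)$, the usual estimator is
\[
\mathbf g(\x)=\frac1\ell\sum_{i=1}^\ell\frac{f(\x+\alpha\bu_i)-f(\x)}{\alpha}\,\bu_i .
\]
The vanilla method moves by a fixed multiple of $-\mathbf g(\x_t)$ \citep{nesterov}. The adaptive method moves by a fixed multiple of $-\mathbf g(\x_t)/\sigma_t$, where $\sigma_t$ is the standard deviation of the $\ell$ perturbed values.

\citet{yeluo} asked why the adaptive method works. They showed that $\sigma_t$ is nearly proportional to $\norm{\nabla f(\x_t)}$ outside an event whose probability is exponentially small in $\ell$. Taking $\ell$ of order at least $\log T$ excludes this event for $T$ iterations. They then obtain an $\varepsilon$-stationary point in $\cO(\varepsilon^{-2})$ iterations under a matrix version of $(L_0,L_1)$-smoothness \citep{zhang}.

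With a fixed batch size, the excluded event keeps occurring. The perturbed values are sometimes close to one another but not to $f(\x_t)$. Then $\sigma_t$ is small, $\mathbf g(\x_t)$ is not, and the algorithm takes a long step. This paper shows that these steps determine its global behavior. The contributions are as follows.
\begin{itemize}
\item First, we find the exact law of the update as $\alpha\to0$. It has tail index $\ell-1$ and depends on $f$ only through the direction of the gradient. For polynomials, we give an explicit $\alpha$ at which this law is accurate, and a polynomial escape time for every $\alpha$. Neither depends on the coefficients (Theorems~\ref{thm:transfer} and~\ref{thm:escape}).
\item Second, we determine the global convergence rate. With step size $\eta$, the time needed to travel from one well of $f$ to within distance $\rho$ of the bottom of another is
\[
\Theta\left(\eta^{-(\ell-1)}+(\eta/\rho)^d\right),
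\]
whatever plateaus, saddles and local minima lie between them (Theorem~\ref{thm:main}). For $\ell=3$, the method finds a \emph{global} $\varepsilon$-minimizer of every confining real-analytic function in $o(\varepsilon^{-2})$ queries (Corollary~\ref{cor:query}).
\item Finally, we prove that the rescaled iterates converge to an explicit Markov chain on the local minima (Theorem~\ref{thm:chain}). The chain favors wide basins and is unaffected by their depths.
\end{itemize}
These results describe the existing algorithm. They do not make global optimization tractable: the constants in the convergence rates grow at least exponentially with $d$, and a local method with explicit restarts can be asymptotically faster.

\subsection{Related Works}

\paragraph{Adaptive Zeroth-Order Method.}
We analyze Algorithm~1 of \citet{yeluo} with Gaussian directions. FZOO \citep{dang} uses this rule with Rademacher directions. Both papers study convergence to stationary points. Evolution strategies with standardized rewards \citep{qiu,hoy} subtract the sample mean instead of $f(\x_t)$, which removes the long steps (Remark~\ref{rmk:compare}). The insensitivity of normalized gradients to flatness has been used for quasi-convex functions \citep{hazan} and for escaping saddles \citep{murray}.

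\paragraph{Heavy Tails and Metastability.}
\citet{imkeller} proved that a gradient system driven by small heavy-tailed noise converges to a Markov chain on its minima; see \citet{hogele} for higher dimensions. \citet{simsekli} proposed this as a model of stochastic gradient descent, and \citet{wang} analyzed a truncated version. These works assume heavy-tailed noise. \citet{gurbuz} and \citet{hodgkinson} derive heavy-tailed stationary laws from multiplicative noise. Here the tail is created by the normalization, and its index is known exactly. The splitting into short and long steps in Section~\ref{sec:long} follows \citet{imkeller}. The additional difficulty is that our drift and jump law are discontinuous at every minimizer. The tails of the $t$-statistic and their relation to concentration of the sample are studied by \citet{jonsson}.

\paragraph{Global Random Search.}
Pure random search has error of order $T^{-2/d}$ at a nondegenerate minimum \citep{zhigljavsky}. Heavy-tailed moves have long been added to annealing methods on purpose \citep{szu}, and Corollary~\ref{cor:schedule} is an analogue of the cooling threshold of \citet{pavlyukevich}. Our hitting-time proofs use the standard drift method \citep{meyn}.

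\section{Preliminaries}

This section fixes the notation, states the assumptions and describes the algorithm.

\subsection{Notations}

Throughout, $\ell\ge3$ is fixed and $p=\ell-1$. We write $B(\m,r)$ for the open Euclidean ball, $\varphi$ for the standard Gaussian density, and $\bar y$ for the mean of the entries of $\y$. For a positive semi-definite $\bH$, let $\norm{\x}_{\bH}=(\x^\top\bH\x)^{1/2}$. Tensors carry the Frobenius norm. The positive constants $c,C$ may change from line to line and never depend on the step size or the accuracy. A subscript $\ell$ means that a constant depends only on $\ell$.

\subsection{Problem Settings}

We minimize $f:\RR^d\to\RR$ with access to exact function values.

\begin{assumption}\label{ass:conf}
The function $f$ is continuously differentiable, and its critical points form a set of Lebesgue measure zero. It is \emph{confining}: there are $\kappa\in(0,1]$ and $r_0>0$ such that
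$\ip{\nabla f(\x),\x}\ge\kappa\norm{\nabla f(\x)}\norm{\x}>0$ whenever $\norm{\x}\ge r_0$.
\end{assumption}

This holds for a Lipschitz real-analytic loss plus weight decay, and for a nonconstant polynomial whose top-degree part is positive definite. Since $f$ increases along rays outside $B(\bm0,r_0)$, it attains its minimum $f^*$, and $\{f\le f^*+h\}$ is compact for small $h>0$.

\begin{definition}\label{def:well}
A point $\m$ is a \emph{well} of radius $r$ if $\ip{\nabla f(\x),\x-\m}\ge\kappa\norm{\nabla f(\x)}\norm{\x-\m}>0$ whenever $0<\norm{\x-\m}<r$.
\end{definition}

We use the same $\kappa$ in both conditions, decreasing it when necessary. A local minimizer of a $C^2$ function is a well if it is nondegenerate, meaning that its Hessian is nonsingular. Wells can also be arbitrarily flat, as the origin is for $\exp(-1/\norm{\x}^2)$.

\subsection{Algorithm Description of Adaptive Zeroth-Order Method}

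\begin{algorithm}[t]
\caption{Adaptive Zeroth-Order Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} initial point $\x_0$, batch size $\ell$, smoothing parameter $\alpha$, step size $\eta$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw independent $\bu_1,\dots,\bu_\ell\sim\cN(\bm0,\bI_d)$ and set $y_i=f(\x_t+\alpha\bu_i)-f(\x_t)$.
\STATE Set $\x_{t+1}=\x_t-\eta\sum_{i}y_i\bu_i\big/\norm{\y-\bar y\one}$, or $\x_{t+1}=\x_t$ if the denominator is zero.
\ENDFOR
\STATE {\bf Output:} the iterate with the smallest function value.
\end{algorithmic}
\end{algorithm}

Since $\norm{\y-\bar y\one}=\sqrt p\,\sigma_t$, Algorithm~\ref{alg:main} generates the iterates of \citet[Algorithm~1]{yeluo} after a rescaling of $\alpha$ and $\eta$. Their step size corresponds to $\eta$ of order $T^{-1/2}$.

Let $\n(\x)=\nabla f(\x)/\norm{\nabla f(\x)}$, and let $\n$ be a fixed unit vector at critical points. The update is unchanged when $\y$ is multiplied by a positive number. Letting $\alpha\to0$ therefore gives the \emph{limit method}
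\begin{equation}\label{eq:limit}
\x_{t+1}=\x_t-\eta\bZ,\qquad \bZ=\frac{\sum_iw_i\bu_i}{\norm{\w-\bar w\one}},\qquad w_i=\ip{\n(\x_t),\bu_i}.
\end{equation}

\section{Properties of Estimated Gradient and Standard Deviation}

We first compute the law of the limit method, and then return to positive $\alpha$.

\begin{lemma}\label{lem:law}
Given $\n=\n(\x_t)$, the step in \eqref{eq:limit} factors as $\bZ=R\bV$, with $R$ and $\bV$ independent. The vector $\bV$ has density $C_\ell\ip{\bv,\n}_+^p\varphi(\bv)$. The scalar $R\ge1$ has density $pa_ps^{-p-1}(1-s^{-2})^{-1/2}$, and
\begin{equation}\label{eq:tail}
\PP(R>s)\le s^{-p},\qquad \lim_{s\to\infty}s^p\,\PP(R>s)=a_p>0 .
\end{equation}
Consequently $\EE\bZ=\mu\n$ for a constant $\mu\ge1$, $\PP(\norm{\bZ}>s)\le Cs^{-p}$, and the density $\psi$ of $\bZ$ satisfies
\begin{equation}\label{eq:density}
\frac{c\ip{\z,\n}_+^p}{(1+\norm{\z})^{d+2p}}\le\psi(\z)\le C .
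\end{equation}
The constants depend only on $d$ and $\ell$.
\end{lemma}
\begin{proof}
Write $\bu_i=w_i\n+\z_i$ with $\z_i\perp\n$, and let $\bm\omega=\w/\norm{\w}$. Then
\[
R=\frac1{\norm{\bm\omega-\bar\omega\one}},\qquad \bV=\norm{\w}\n+\sum_i\omega_i\z_i .
\]
Given $\w$, the last sum is a standard Gaussian vector in $\n^\perp$. The length $\norm{\w}$ is independent of $\bm\omega$ and has density proportional to $s^pe^{-s^2/2}$. This gives the independence and the law of $\bV$.

The variable $R^{-2}$ is the squared projection of a uniform unit vector in $\RR^{p+1}$ onto a hyperplane, so it is $\mathrm{Beta}(p/2,1/2)$. This gives the density of $R$, and
\[
s^p\,\PP(R>s)=\frac{pa_p}{2}\int_0^1v^{p/2-1}(1-v/s^2)^{-1/2}\,dv
\]
decreases from $1$ to $a_p$ on $[1,\infty)$. Hence $\mu=\EE R\cdot\EE\norm{\w}$ is finite and $\PP(\norm{\bZ}>s)\le s^{-p}\EE\norm{\bV}^p$.

Finally, $\psi(\z)=C_\ell\EE[R^{-d}\ip{\z/R,\n}_+^p\varphi(\z/R)]$. This is bounded because $R\ge1$. Restricting to $1+\norm{\z}\le R\le2(1+\norm{\z})$ gives the lower bound.
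\end{proof}

Note that $p(R^2-1)$ is the square of Student's $t$-statistic for the sample $\w$. Also, $\EE\norm{\bZ}^{3/2}<\infty$ because $p\ge2$.

The next theorem transfers results from the limit method to Algorithm~\ref{alg:main}. Its second part needs no smoothness constant, because the noise of the method keeps the iterates at points where a polynomial is $(0,L_1)$-smooth. This is a use of the relative anti-concentration idea of \citet{kane}.

\begin{theorem}\label{thm:transfer}
Fix $\eta>0$, $T\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass:conf} holds and $\nabla f(\x_0)\ne\bm0$. As $\alpha\to0$, the iterates of Algorithm~\ref{alg:main} converge almost surely to those of the limit method with the same directions.
\item[(b)] Let $f$ be any nonconstant polynomial of degree at most $D$, and let $\x_0$ be Gaussian with covariance $\eta^2\bI_d$. If $\alpha\le c_\ell\,\eta\,(\delta/T)^5(dD)^{-3}$, then the laws of $(\x_0,\dots,\x_T)$ under the two methods are within $\delta$ in total variation.
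\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:density}, the limit method almost surely visits no critical point. Almost surely its denominators are nonzero. The difference quotients converge locally uniformly, so the claim follows by induction on $t$.

(b) Let $\beta=c'_\ell\delta/T$ with $c'_\ell$ small, and let $K=2dD^3/(\eta\beta^2)$. Call $\x$ \emph{regular} if $\nabla f(\x)\ne\bm0$ and
\[
\norm{\partial_j\nabla^kf(\x)}\le K\norm{\nabla^kf(\x)}\qquad(1\le j\le d,\ 1\le k<D).
\]
Apply Lemma~\ref{lem:poly} on coordinate lines. A Gaussian point with covariance $s^2\bI_d$, $s\ge\eta$, is irregular with probability at most $4dD^3/(\sqrt{2\pi}K\eta)\le\beta^2$. Given $\x_t$ and $R$, the next iterate of the limit method has a density of $L^2$ norm at most $C_\ell$ with respect to such a Gaussian. By Cauchy--Schwarz, each iterate is irregular with probability at most $C_\ell\beta$.

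We now compare one step from a regular point $\x$. Taylor's formula gives
\[
\norm{\nabla f(\x+\bv)-\nabla f(\x)}\le\big(e^{K\sqrt d\norm{\bv}}-1\big)\norm{\nabla f(\x)} .
\]
Put $J=\sqrt{d/\beta}$. For small $c_\ell$, the condition on $\alpha$ gives $K\sqrt d\,\alpha J\le\beta^2/(2J)$. Hence
\[
e(\bu)=\frac{f(\x+\alpha\bu)-f(\x)}{\alpha\norm{\nabla f(\x)}}-\ip{\n,\bu}
\]
vanishes at $\bm0$ and is $(\beta^2/J)$-Lipschitz on $\norm{\bu}\le J$.

Condition on the components $\z_i$ orthogonal to $\n$. After rescaling, $\y=\w+\bm e$ with $e_i=e(w_i\n+\z_i)$. Let $\Omega$ be the set of $\w$ with $\norm{\w}\ge\beta$ and $\max_i\norm{\bu_i}\le J$. Unconditionally, $\PP(\w\notin\Omega)\le(\ell+1)\beta$. On $\Omega$ we have $\norm{\bm e}\le\sqrt\ell\beta^2$, so $\norm{\y}\ge\beta/2$ and $\ip{\y,\w}>0$.

Let $\bm P_{\y}$ be the orthogonal projection onto $\y$, and set
\[
\w'=\bm P_{\y}\w=\w+\Psi(\w),\qquad \Psi(\w)=(\bI-\bm P_{\y})\bm e .
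\]
The vector $\w'$ is a positive multiple of $\y$, and $\ip{\w',\w}=\norm{\w'}^2$. The step of Algorithm~\ref{alg:main} is therefore
\[
\frac{\sum_iw'_i(w'_i\n+\z_i)}{\norm{\w'-\bar w'\one}},
\]
which is the limit step with $\w'$ in place of $\w$.

The map $\y\mapsto\bm P_{\y}$ is $(C/\beta)$-Lipschitz on $\norm{\y}\ge\beta/2$. Thus the supremum and the Lipschitz constant of $\Psi$ on $\Omega$ are at most $C_\ell\beta$. Extend each coordinate of $\Psi$ to $\RR^\ell$ with the same bounds and apply Lemma~\ref{lem:tv}. After averaging over the $\z_i$, the two one-step laws are within $C_\ell\beta$. Coupling the methods step by step now fails with probability at most $C_\ell T\beta\le\delta$.
\end{proof}

Long steps occur for large smoothing parameters as well. The following bound is independent of $\alpha$, the dimension and the coefficients.

\begin{theorem}\label{thm:escape}
Let $f$ be a nonconstant polynomial of degree at most $D$, let $\bH\ne\bm0$ be positive semi-definite, and let $\alpha,\eta,r>0$. The first time $\tau$ at which Algorithm~\ref{alg:main} has $\norm{\x_\tau-\x_0}_{\bH}>r$ satisfies
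\[
\EE\tau\le C_\ell D^{p}\Big(1+\frac{r}{\eta\sqrt{\tr(\bH)}}\Big)^{p}.
\]
\end{theorem}
\begin{proof}
Fix $\x$ and let $Y(\bu)=f(\x+\alpha\bu)-f(\x)$. The Paley--Zygmund inequality gives $\norm{\bu}_{\bH}^2\ge\tr(\bH)/2$ with probability at least $1/12$. By Lemma~\ref{lem:cw} and Markov's inequality, $\log|Y|$ lies in a fixed interval of length $CD$ with probability at least $23/24$, where $C$ is absolute. So both events hold with probability at least $1/24$.

For $s\ge1$, split their intersection into $J\le CDs$ pieces. On each piece, $Y$ has a fixed sign and $|Y|\in[a,a+a/s]$ for some $a>0$. By H\"older's inequality, all $\ell$ directions fall in a common piece with probability at least $24^{-\ell}J^{-p}$.

Condition on this piece. The vectors $\bm X_i=Y(\bu_i)\bu_i$ are i.i.d.\ and satisfy $\norm{\bm X_i}_{\bH}\ge a\sqrt{\tr(\bH)/2}$. Add one more independent copy, and let $\bm S_j$ be the sum of all $\ell+1$ copies except $\bm X_j$. The identity
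\[
\bm X_1=\frac1\ell\sum_{j\ne1}\bm S_j-\Big(1-\frac1\ell\Big)\bm S_1
\]
shows that $\max_j\norm{\bm S_j}_{\bH}\ge a\sqrt{\tr(\bH)/8}$. By symmetry, $\sum_{i\le\ell}\bm X_i$ has at least this norm with probability at least $1/(\ell+1)$.

Since $Y$ has no atoms, $0<\norm{\y-\bar y\one}\le\sqrt\ell\,a/s$ almost surely. Take $s=1+6\sqrt\ell\,r/(\eta\sqrt{\tr(\bH)})$. From every $\x$, the update then has $\bH$-norm greater than $2r$ with probability at least $c_\ell(Ds)^{-p}$. One such update forces an exit.
\end{proof}

\section{Global Convergence Analysis}

From now on, $\x_t$ denotes the limit method unless stated otherwise. Write $\cD\Phi(\x)=\EE\Phi(\x-\eta\bZ)-\Phi(\x)$ for the drift of a function $\Phi$.

\subsection{Drift Estimates}

\begin{lemma}\label{lem:radial}
Let $\bv=\x-\m$ and $s=\norm{\bv}$, and suppose that $\ip{\n(\x),\bv}\ge\kappa s$. There are $M,c,C$, depending only on $d,\ell,\kappa$, such that
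\begin{align}
\EE\norm{\bv-\eta\bZ}&\le s-c\eta\qquad\text{if }s\ge M\eta,\label{eq:d1}\\
\EE\norm{\bv-\eta\bZ}^{3/2}&\le s^{3/2}-c\eta s^{1/2}+C\eta^{3/2}.\label{eq:d2}
\end{align}
For each $b\in(0,1]$ and all sufficiently small $\eta$, uniformly in $\x$, inequality \eqref{eq:d2} also holds conditionally on $\eta R\le b$, and
\begin{equation}\label{eq:d3}
\EE\big[\norm{\bv-\eta\bZ}^{\ell}\,\big|\,\eta R\le b\big]\le s^\ell+Cb\,\eta^p .
\end{equation}
\end{lemma}
\begin{proof}
We use the following Taylor bounds with $\h=-\eta\bZ$:
\begin{align*}
\norm{\bv+\h}&\le s+s^{-1}\ip{\bv,\h}+s^{-1/2}\norm{\h}^{3/2},\\
\norm{\bv+\h}^{3/2}&\le s^{3/2}+\tfrac32s^{-1/2}\ip{\bv,\h}+C\norm{\h}^{3/2},\\
\norm{\bv+\h}^{\ell}&\le s^\ell+\ell s^{\ell-2}\ip{\bv,\h}+Cs^{\ell-2}\norm{\h}^2+C\norm{\h}^\ell .
\end{align*}
The first holds because its remainder is at most $\min\{2\norm{\h},\norm{\h}^2/(2s)\}$. In the other two, the linear term is zero when $s=0$. With or without the conditioning, $\EE\ip{\bv,\h}\le-\kappa\eta s$ and $\EE\norm{\bZ}^{3/2}\le C$. This proves \eqref{eq:d1} and both versions of \eqref{eq:d2}.

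By \eqref{eq:tail}, the conditional moments satisfy $\EE R^2\le C\log(1/\eta)$ and $\EE R^\ell\le Cb/\eta$. The left side of \eqref{eq:d3} thus exceeds $s^\ell$ by at most
\[
-c\eta s^{\ell-1}+C\eta^2\log(1/\eta)s^{\ell-2}+Cb\eta^p\le C\eta^{p+1}\log^p(1/\eta)+Cb\eta^p .
\]
For small $\eta$, the first term on the right is below $b\eta^p$.
\end{proof}

Let $\m$ be a well of radius $r$. Taking $b=1$ and using $\PP(\eta R>1)\le\eta^p$ gives
\begin{equation}\label{eq:cap}
\cD\Phi_{\m}\le C\eta^p\ \text{ on }B(\m,r),\qquad\text{where }\Phi_{\m}(\x)=\min\{\norm{\x-\m},r\}^\ell .
\end{equation}

A step always enters the half-space of descent directions, so a given target need not be reachable in one step. The next lemma will show that it is reachable for a constant fraction of the time.

\begin{lemma}\label{lem:return}
Suppose that Assumption~\ref{ass:conf} holds, $\norm{\m}\le r_0$ and $r>0$. There are a set $G$ and a function $0\le\Phi_0(\x)\le C+\norm{\x}$, both independent of $\eta$, such that for $\eta\le\eta_0$,
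\[
\cD\Phi_0\le-c\eta+C\eta\one_G,\qquad \PP\big(\x-\eta\bZ\in B(\m,r)\big)\ge c\eta^p\quad\text{for }\x\in G .
\]
The constants depend only on $d,\ell,\kappa,r_0,r$.
\end{lemma}
\begin{proof}
Write $s=\norm{\x-\m}$ and $s'=\norm{\x-\eta\bZ-\m}$. Choose $L\ge2$ so that $\ip{\n(\x),\x-\m}\ge\kappa s/2$ whenever $s\ge L-1$. Define
\[
\Phi_0(\x)=|s-L|,\qquad G=\{\x: s\le L+1,\ \ip{\n(\x),\x-\m}\ge-r/2\}.
\]
Since $\Phi_0$ is $1$-Lipschitz, $\cD\Phi_0\le C\eta$ everywhere.

Outside $G$ we have $|s-L|>1$. Crossing the sphere of radius $L$ then contributes at most $2\EE(\eta\norm{\bZ}-1)_+\le C\eta^{3/2}$ to the drift. If $s>L+1$, then $\EE s'\le s-c\eta$ by \eqref{eq:d1}. If $s<L-1$ and $\x\notin G$, convexity of the norm gives $\EE s'\ge s+\mu\eta r/(2L)$. In both cases $\cD\Phi_0\le-c\eta$ for small $\eta$.

Now let $\x\in G$. The ball $B(\m-\frac{3r}4\n(\x),\frac r8)$ is contained in $B(\m,r)$. Each of its points $\y$ satisfies $\ip{\x-\y,\n(\x)}\ge r/8$ and $\norm{\x-\y}\le C$. By \eqref{eq:density}, the next iterate has density $\eta^{-d}\psi((\x-\y)/\eta)\ge c\eta^p$ there.
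\end{proof}

\subsection{Descent Analysis and Main Results}

For a hitting time $\tau$ and a finite horizon $T$, let $N(A)$ be the expected number of $t<\min\{\tau,T\}$ with $\x_t\in A$. Suppose that $\Phi\ge0$ and $\cD\Phi\le-a\one_A+a'\one_{A'}$ outside the target. Telescoping gives
\begin{equation}\label{eq:occ}
aN(A)\le\Phi(\x_0)+a'N(A').
\end{equation}
In particular, Lemma~\ref{lem:return} gives
\begin{equation}\label{eq:occ0}
\EE\min\{\tau,T\}=N(\RR^d)\le C(1+\norm{\x_0})/\eta+CN(G).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:conf} holds and that $\m$ is a well of radius $r$. For $\rho>0$, let $\tau$ be the first time at which $\x_t\in B(\m,\rho)$.
\begin{enumerate}
\item[(a)] For every $\x_0$ and every $\eta\le\eta_0$,
\[
\EE\tau\le C\left(\eta^{-p}+(\eta/\rho)^d+\norm{\x_0}/\eta\right).
\]
\item[(b)] Let $\m'$ be a well of radius $r$ with $B(\m',r)\cap B(\m,\rho)=\emptyset$, and let $\x_0\in B(\m',r/2)$. For every $\eta>0$,
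\[
\PP\left(\tau>c\big(\eta^{-p}+(\eta/\rho)^d\big)\right)\ge1/2 .
\]
\end{enumerate}
The constants $\eta_0,c,C$ depend only on $d,\ell,\kappa,r_0,r$.
\end{theorem}
\begin{proof}
(a) We may replace $\rho$ by $\min\{\rho,\kappa\eta/2\}$, since this increases $\tau$ and changes the bound by at most a constant factor. Let $U=B(\m,r)$ and $U_0=B(\m,M\eta)$. Take $G$ from Lemma~\ref{lem:return} for the ball $B(\m,r/2)$.

Outside $U$, the function $\Phi_{\m}$ takes its maximum value. Its drift there is nonpositive, and it is at most $-c\eta^p$ on $G\setminus U$. By \eqref{eq:cap} and \eqref{eq:occ},
\[
N(G)\le C\eta^{-p}+CN(U).
\]
Next consider $\min\{\norm{\x-\m},r\}$. Its drift is nonpositive outside $U$, at most $-c\eta$ on $U\setminus U_0$ by \eqref{eq:d1}, and at most $C\eta$ on $U_0$. Hence
\[
N(U)\le C/\eta+CN(U_0).
\]

From any point of $U_0$, the event $M+1\le\norm{\bZ}\le M+2$ has probability $c$. It leads to a point $\x'$ with $\eta\le\norm{\x'-\m}\le(2M+2)\eta<r$. For $\y\in B(\m,\rho)$, the vector $\z=(\x'-\y)/\eta$ then satisfies $\ip{\z,\n(\x')}\ge\kappa/2$ and $\norm{\z}\le2M+3$. By \eqref{eq:density}, the target is reached within two steps with probability at least $c(\rho/\eta)^d$. Therefore
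\[
c(\rho/\eta)^dN(U_0)\le\sum_t\PP(t<\tau\le t+2)\le2 .
\]
Combine the three bounds with \eqref{eq:occ0} and let $T\to\infty$.

(b) The upper bound in \eqref{eq:density} gives $\PP(\tau\le T)\le CT(\rho/\eta)^d$. The iterates must also leave $B(\m',r)$. For $\eta\le\eta_0$, optional stopping in \eqref{eq:cap} gives
\[
\PP(\tau\le T)\le r^{-\ell}\big(\Phi_{\m'}(\x_0)+CT\eta^p\big)\le1/8+CT\eta^p .
\]
Use the estimate that corresponds to the larger of $\eta^{-p}$ and $(\eta/\rho)^d$. For $\eta>\eta_0$, the bound $\tau\ge1$ replaces the second estimate.
\end{proof}

A global minimizer need not be a well, and the set of minimizers may be singular. For real-analytic functions no condition on that set is needed.

\begin{theorem}\label{thm:analytic}
Let $f$ be real-analytic and satisfy Assumption~\ref{ass:conf}, and let $\theta\in[1/2,1)$ be the exponent in Lemma~\ref{lem:loj}. Let $\tau$ be the first time at which $f(\x_t)<f^*+\varepsilon$. There are $\eta_0,c,C$, depending only on $f$ and $\ell$, such that
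\[
\EE\tau\le C\big(\eta^{-p}+\norm{\x_0}/\eta\big)\qquad\text{whenever }\eta\le\eta_0\text{ and }\eta\log(1/\eta)\le c\,\varepsilon^\theta .
\]
\end{theorem}
\begin{proof}
Take $h$ from Lemma~\ref{lem:loj} and let $\Phi=\min\{f-f^*,h\}$. If $f(\x)<f^*+h$, then for every $\bv$,
\[
\Phi(\x+\bv)\le\Phi(\x)+\ip{\nabla f(\x),\bv}+C\min\{\norm{\bv}^2,\norm{\bv}\}.
\]
For $\norm{\bv}\le1$ this is Taylor's theorem on a compact set. For $\norm{\bv}>1$ it follows from the bounds on $\Phi$ and $\nabla f(\x)$. By Lemma~\ref{lem:law}, on $\{\varepsilon\le f-f^*<h\}$ we obtain
\[
\cD\Phi\le-\mu\eta\norm{\nabla f}+C\eta^2\log(1/\eta)\le-\eta^2\le-\eta^p .
\]
Take $G$ from Lemma~\ref{lem:return} for a ball around a global minimizer on which $f\le f^*+h/2$. On $\{f\ge f^*+h\}$, the drift of $\Phi$ is nonpositive, and it is at most $-c\eta^p$ at points of $G$. Hence $N(G)\le C\eta^{-p}$ by \eqref{eq:occ}, and \eqref{eq:occ0} completes the proof.
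\end{proof}

\begin{corollary}\label{cor:query}
Suppose that Assumption~\ref{ass:conf} holds and $\nabla f(\x_0)\ne\bm0$, and fix $\delta\in(0,1)$. With a suitable constant step size and sufficiently small $\alpha$, Algorithm~\ref{alg:main} outputs a point with $f<f^*+\varepsilon$, with probability at least $1-\delta$, within $Q$ queries. As $\varepsilon\to0$,
\begin{enumerate}
\item[(a)] $Q=\cO\big(\varepsilon^{-pd/(2p+2d)}\big)$ if $f$ is $C^2$ and has a nondegenerate global minimizer;
\item[(b)] $Q=\cO\big(\varepsilon^{-\theta p}\log^p(1/\varepsilon)\big)$ if $f$ is real-analytic.
\end{enumerate}
For $\ell=3$, these bounds are $\cO(\varepsilon^{-d/(d+2)})$ and $o(\varepsilon^{-2})$. If the global minimizer in (a) is unique and $\x_0$ is close to another well, no constant step size improves the order in (a) for the limit method when $\delta<1/2$.
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:main}(a) with $\rho=c\sqrt\varepsilon$ and $\eta=\rho^{d/(p+d)}$. For (b), apply Theorem~\ref{thm:analytic} with $\eta=c\varepsilon^\theta/\log(1/\varepsilon)$. Markov's inequality gives success probability $1-\delta/2$ for the limit method. The targets are open, so Theorem~\ref{thm:transfer}(a) applies. Each iteration uses $\ell+1$ queries.

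If the global minimizer $\m$ is unique and nondegenerate, then $\{f<f^*+\varepsilon\}\subset B(\m,C\sqrt\varepsilon)$ for small $\varepsilon$. The last claim follows from Theorem~\ref{thm:main}(b), because $\eta^{-p}+(\eta/\rho)^d\ge\rho^{-pd/(p+d)}$ for every $\eta$.
\end{proof}

Decreasing step sizes require no knowledge of $f$ or $\varepsilon$, and they exhibit a threshold.

\begin{corollary}\label{cor:schedule}
Let $f$ be as in Theorem~\ref{thm:analytic}, and run the limit method with $\eta_t=(t+t_0)^{-\gamma}$, where $t_0\ge1$. If $0<\gamma<1/p$, then almost surely
\[
\min_{t\le T}f(\x_t)-f^*=\cO\big((T^{-\gamma}\log T)^{1/\theta}\big).
\]
If $\gamma>1/p$ and $t_0$ is large, then iterates started within $r/2$ of a well $\m$ of radius $r$ stay in $B(\m,r)$ forever with probability at least $1/2$.
\end{corollary}
\begin{proof}
Let $\gamma<1/p$. The drift of $\norm{\x}^{3/2}$ is at most $C\eta_t$. This follows from \eqref{eq:d2} outside $B(\bm0,r_0)$, and from the corresponding Taylor bound inside. Hence $\EE\norm{\x_T}=\cO(T^{2(1-\gamma)/3})$.

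On $[T,2T]$ the step sizes differ by a factor of at most two, so the proof of Theorem~\ref{thm:analytic} applies there. The probability of missing the stated accuracy in this interval is at most
\[
\frac CT\Big(\eta_T^{-p}+\frac{\EE\norm{\x_T}}{\eta_T}\Big)=\cO\big(T^{\gamma p-1}+T^{-(1-\gamma)/3}\big).
\]
Apply the Borel--Cantelli lemma along powers of two. For $\gamma>1/p$, inequality \eqref{eq:cap} bounds the probability of ever leaving by $1/8+C\sum_t\eta_t^p$.
\end{proof}

\begin{remark}\label{rmk:compare}
Both the normalization and the baseline $f(\x_t)$ matter. Consider the limit $\alpha\to0$ of the vanilla method with a small fixed step. Its squared distance to a nondegenerate local minimizer is a supermartingale inside a small ball. Started at half the radius, it stays in that ball forever with probability at least $3/4$.

If instead the numerator in Algorithm~\ref{alg:main} uses $y_i-\bar y$, the proof of Lemma~\ref{lem:law} gives $R\equiv1$, with $\norm{\w-\bar w\one}$ in place of $\norm{\w}$. The Taylor argument for \eqref{eq:d3} then bounds the drift of $\norm{\x-\m}^q$ by $C_q\eta^q$ for every $q\ge3$. So Theorem~\ref{thm:main}(b) holds with $q$ in place of $p$. The error is then no better than $T^{-2/d-o(1)}$, essentially the rate of pure random search.
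\end{remark}

\begin{remark}
Suppose that $f(\x)=F(\bm P\x)$, where $\bm P$ has $k$ orthonormal rows. Then $\bm P\x_t$ follows the same algorithm applied to $F$. If $F$ satisfies our assumptions, the results hold with $k$ in place of $d$, including in the constants. The algorithm need not know $\bm P$.
\end{remark}

\section{Long-Run Analysis}\label{sec:long}

In this section $f$ is $C^2$, satisfies Assumption~\ref{ass:conf}, and has only nondegenerate critical points. Let $\m_1,\dots,\m_k$ be its local minimizers, and let $B_1,\dots,B_k$ be their basins under gradient flow. The basins are open, and their union has full measure by the stable manifold theorem. Choose $r$ so small that each $\m_i$ is a well of radius $r$ and $U_i=B(\m_i,r)\subset B_i$.

\subsection{Local Equilibrium}

The direction of a long step depends on $\n(\x_t)$, which fluctuates near a minimizer. We first find its limiting law. Fix $b\in(0,1]$. Call a step \emph{short} if $\eta R\le b$, and \emph{long} otherwise. The \emph{local chain} at $\m_i$ uses steps conditioned to be short, with $\n(\x)$ replaced by $(\x-\m_i)/\norm{\x-\m_i}$ outside $U_i$.

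\begin{lemma}\label{lem:local}
Let $\bA_i=\nabla^2f(\m_i)$. The limit method with step size one on $\z^\top\bA_i\z$ has a unique invariant probability measure $\nu_i$. This measure is symmetric and has a density.

Start the local chain anywhere in $U_i$, and let $\tau$ be an independent geometric time on $\{0,1,\dots\}$ with parameter $0<\lambda=\cO(\eta^p)$. As $\eta\to0$, the law of $(\x_\tau-\m_i)/\eta$ converges weakly to $\nu_i$, uniformly in the starting point.
\end{lemma}
\begin{proof}
Let $P_\eta$ be the kernel of the local chain in the variable $\z=(\x-\m_i)/\eta$, and let $P$ be the kernel for the quadratic. Allow the starting point $\z_0$ to depend on $\eta$. The law $\nu^\eta$ of $\z_\tau$ satisfies
\begin{equation}\label{eq:resolvent}
\nu^\eta=\lambda\delta_{\z_0}+(1-\lambda)\nu^\eta P_\eta .
\end{equation}
Integrate $\norm{\z}^{3/2}$ and use the conditional version of \eqref{eq:d2}:
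\[
(1-\lambda)\Big(c\int\norm{\z}^{1/2}d\nu^\eta-C\Big)\le\lambda\norm{\z_0}^{3/2}=\cO(\eta^{p-3/2}).
\]
Thus the measures $\nu^\eta$ are tight. The kernels $P_\eta$ have uniformly bounded densities, so every weak limit has a density.

We have $\n(\m_i+\eta\z)\to\bA_i\z/\norm{\bA_i\z}$ locally uniformly for $\z\ne\bm0$. For bounded continuous $g$, it follows that $P_\eta g\to Pg$ in the same sense, and $Pg$ is continuous away from $\bm0$. By \eqref{eq:resolvent}, every weak limit is invariant for $P$.

By \eqref{eq:density}, $P(\z,\cdot)$ has positive density on $\{\y:\ip{\z-\y,\bA_i\z}>0\}$, which contains $B(\bm0,c\norm{\z})$. So every invariant probability measure has a density that is positive almost everywhere near $\bm0$. If there were two, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This is impossible. Uniqueness gives the convergence. It also gives symmetry, since $P$ commutes with $\z\mapsto-\z$.
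\end{proof}

Let $\pi_i$ be the law of $\bA_i\z/\norm{\bA_i\z}$ for $\z\sim\nu_i$. It is unchanged when $\bA_i$ is multiplied by a positive number.

\subsection{Main Results}

\begin{theorem}\label{thm:chain}
Let $\x_0\in B_{i_0}$. As $\eta\to0$, the finite-dimensional distributions of $(\x_{\lfloor s\eta^{-p}\rfloor})_{s>0}$ converge to those of $(\m_{I(s)})_{s>0}$. Here $I$ is the continuous-time Markov chain with $I(0)=i_0$ and rates
\begin{equation}\label{eq:rates}
q_{ij}=C_{d,\ell}\int_{B_j}\frac{\EE_{\n\sim\pi_i}|\ip{\y-\m_i,\n}|^p}{\norm{\y-\m_i}^{d+2p}}\,d\y\in(0,\infty)\qquad(i\ne j),
\end{equation}
where $C_{d,\ell}$ depends only on $d$ and $\ell$.
\end{theorem}
\begin{proof}
Fix a horizon $S\eta^{-p}$, a threshold $b$, and a radius $r'<r$. Long steps occur independently with probability $\lambda\sim a_p(\eta/b)^p$. At time zero and after each long step, give the process the label $i$ of the basin that contains it. Keep this label until the next long step.

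\emph{Descent.} From a compact subset of $B_i$, the flow $\dot\x=-\n(\x)$ enters $B(\m_i,r'/2)$ in bounded time. Until then it stays in a compact set near which $\n$ is Lipschitz. Short steps form an Euler scheme for this flow with step $(\mu+o(1))\eta$, plus martingale increments of variance $\cO(\eta^2\log(1/\eta))$. Over $\cO(1/\eta)$ steps, the maximum of the martingale tends to zero in probability by Doob's inequality. The probability of a long step in this period is $\cO(\eta^{p-1})$. By Gr\"onwall's inequality, the process enters $B(\m_i,r')$ in $\cO(1/\eta)$ steps with probability tending to one, uniformly on the compact set.

\emph{Confinement.} Modify the process so that it follows the local chain from this entrance until the next long step. The modification has no effect unless the local chain leaves $U_i$. Condition on the times of the long steps, and apply optional stopping to \eqref{eq:d3} in each period. The expected number of periods is at most $1+Sb^{-p}$, and their total length is at most $S\eta^{-p}$. For small $\eta$, an exit therefore occurs with probability at most
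\begin{equation}\label{eq:error}
(1+Sb^{-p})(r'/r)^\ell+CbS/r^\ell .
\end{equation}

\emph{Long steps.} In the modified process, the waiting time $\tau$ from the entrance to the next long step is geometric. Hence $\eta^p\tau$ converges to an exponential variable of rate $a_pb^{-p}$. By Lemma~\ref{lem:local}, the position just before the long step converges to $\m_i$, and the law of $\n$ there converges to $\pi_i$.

The waiting time and this direction are asymptotically independent. Indeed, for $a\ge0$, weighting the law of $\tau$ by $e^{-a\eta^p\tau}$ gives another geometric law with parameter $\cO(\eta^p)$. Lemma~\ref{lem:local} gives the same limit under that law, so the joint transform factorizes.

By \eqref{eq:tail}, the law of $\eta R$ in a long step converges to the law with density $pb^pv^{-p-1}$ on $(b,\infty)$. The landing point thus converges in law to $\m_i-v\bV$, where $v$ has this density and $\bV$ is drawn independently with $\n\sim\pi_i$. This law is absolutely continuous. It gives no mass to the basin boundaries, and arbitrarily little mass to the complement of suitable compact subsets of the basins. The descent argument therefore applies again.

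Induction over the long steps shows that the labels of the modified process converge to a Markov chain with rates
\[
q^b_{ij}=pa_p\int_b^\infty v^{-p-1}\,\PP(\m_i-v\bV\in B_j)\,dv\qquad(i\ne j).
\]
A fixed rescaled time $s>0$ falls in a descent period with probability tending to zero. Outside these periods and the event in \eqref{eq:error}, an iterate with label $i$ lies in $U_i$.

\emph{Removing the parameters.} Let $\eta\to0$, then $r'\to0$, then $b\to0$, and finally $r\to0$. The error \eqref{eq:error} vanishes, and $q^b_{ij}$ increases to $q^0_{ij}$. Insert the density of $\bV$ from Lemma~\ref{lem:law} and use
\[
\int_0^\infty v^{-d-2p-1}\varphi(\y/v)\,dv=C\norm{\y}^{-d-2p}.
\]
By the symmetry of $\pi_i$, this gives $q^0_{ij}=q_{ij}$. The rate is finite because $B_j$ avoids a neighborhood of $\m_i$. It is positive because $B_j$ is open and $\nu_i$ has a density.
\end{proof}

\begin{remark}
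Consider a double well on the line whose minimizers lie at distances $r_1$ and $r_2$ from the barrier. By \eqref{eq:rates}, the limit chain divides its time between them in the ratio $(r_1/r_2)^{\ell-1}$. A larger batch therefore slows the search and strengthens the preference for the wider well.
\end{remark}

\begin{remark}
Depth plays no role in any dimension. For small $h$, replace $f$ by $\phi\circ f$ on the component of $\{f<f(\m_i)+h\}$ that contains $\m_i$. Take $\phi$ smooth, with $\phi'>0$ and $\phi(v)=v$ for $v\ge f(\m_i)+h/2$. This can lower $f(\m_i)$ by any amount while leaving $\n$, and hence every iterate, unchanged. This is why Algorithm~\ref{alg:main} must return the best iterate rather than the last one.
\end{remark}

\section{Conclusion}

With a fixed batch size, the standard deviation in the adaptive ZO method has two effects. Most of the time it normalizes the gradient, as \citet{yeluo} showed for large batches. Occasionally it is much smaller than the gradient suggests, and the resulting steps carry the method out of local minima of any depth. We determined the global convergence rate that this produces and the long-run distribution over the minima.

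The analysis assumes exact function values and Gaussian directions, and the convergence rates require a small smoothing parameter. It does not cover minibatch objectives or a constant added to the denominator, which would limit the long steps. We also leave open whether $\theta$ can be replaced by $1/2$ in Theorem~\ref{thm:analytic} for every real-analytic function.

\appendix
\section{Useful Lemmas}

\begin{lemma}[Theorem 8 of \citet{carbery}, with $q=1$]\label{lem:cw}
There is an absolute constant $C$ with the following property. For every nonzero polynomial $Y$ of degree at most $D$, every $t>0$, and $\bu\sim\cN(\bm0,\bI_d)$,
\[
\PP\big(|Y(\bu)|^{1/D}\le t\,\EE|Y(\bu)|^{1/D}\big)\le Ct .
\]
\end{lemma}

\begin{lemma}[\citealp{loj}]\label{lem:loj}
Let $f$ be real-analytic and satisfy Assumption~\ref{ass:conf}. There are $h,c>0$ and $\theta\in[1/2,1)$ such that $\{f\le f^*+h\}$ is compact and $\norm{\nabla f}\ge c(f-f^*)^\theta$ on it.
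\end{lemma}

This is the local gradient inequality of {\L}ojasiewicz, applied on a finite cover of the compact set of global minimizers.

\begin{lemma}\label{lem:poly}
If $F:\RR\to\RR^N$ is a polynomial map of degree at most $D$ and $K>0$, then the set $\{t:\norm{F'(t)}>K\norm{F(t)}\}$ has measure at most $4D^2/K$.
\end{lemma}
\begin{proof}
Let $q$ be a nonzero scalar polynomial of degree at most $D$, with complex roots $z_j$. Since $q'/q=\sum_j(t-z_j)^{-1}$, the inequality $|q'(t)|>K|q(t)|$ forces $t$ to lie within $D/K$ of a root. It thus holds on a set of measure at most $2D^2/K$. For $q\equiv0$ that set is empty.

Take $q=\ip{\bm a,F}$ with $\bm a$ standard Gaussian. If $\norm{F'(t)}>K\norm{F(t)}$, then $q'(t)-Kq(t)$ and $q'(t)+Kq(t)$ are centered, jointly Gaussian and positively correlated. Their product is positive with probability at least $1/2$. Fubini's theorem completes the proof.
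\end{proof}

\begin{lemma}\label{lem:tv}
Let $\Psi:\RR^\ell\to\RR^\ell$ be $\lambda$-Lipschitz with $\norm{\Psi}\le\lambda\le1/2$. For $\w\sim\cN(\bm0,\bI_\ell)$, the laws of $\w$ and $\w+\Psi(\w)$ are within $C_\ell\lambda$ in total variation.
\end{lemma}
\begin{proof}
The map $\w\mapsto\w+\Psi(\w)$ is a bi-Lipschitz bijection. By a change of variables, twice the distance equals
\[
\int\big|\varphi(\w+\Psi(\w))\det(\bI+\nabla\Psi(\w))-\varphi(\w)\big|\,d\w .
\]
The logarithm of the ratio of the two terms is at most $C_\ell\lambda(1+\norm{\w})$ in absolute value. Integrating against $\varphi$ gives the claim.
\end{proof}

\end{document}
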